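# Gibbs Uniqueness on Regular Trees: Undecidability at Every Degree from 25 and the Limits of Correlation Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider pairwise Markov random fields on the $\Delta$-regular tree, with one strictly positive symmetric interaction on all edges. Uniqueness of the Gibbs measure is the standard notion of correlation decay for such a model, and it implies that belief propagation converges on every $\Delta$-regular graph. Beyond two spins, it has been characterized only for special families. We prove that no effective characterization exists. For every $\Delta\ge25$, a Turing machine can be compiled into a rational model with a fixed number of spins. If the machine halts, boundary influence decays exponentially. If it does not, there are several Gibbs measures. It follows that the depth at which correlations start to decay has no computable bound, and that some phase transitions are invisible to every periodic orbit of belief propagation on every finite $\Delta$-regular graph.

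## 1 Introduction

Our object is the tree recursion
$$\Phi(p_1,\dots,p_d)(s)\;\propto\;\pi(s)\prod_{i=1}^d (Bp_i)(s),\qquad d=\Delta-1. \tag{1}$$
Here $B$ is a positive symmetric matrix, $\pi$ is a vector of positive activities, and the $p_i$ are distributions on a finite set of spins. The recursion computes marginals on a tree, and it is the sum-product update on any $\Delta$-regular graph. The Gibbs measure on the tree is unique exactly when (1) forgets its leaves. We ask for which $(B,\pi)$ this happens.

**The answer.** No algorithm can tell. In particular, the convergence criterion of Tatikonda and Jordan (2002) for belief propagation, uniqueness on the computation tree, is undecidable. This holds on the complete graph $K_{26}$ with the same potential on every edge.

**What stands in the way.** Positivity leaves no hard constraint with which to enforce a computation. Symmetry makes every influence act in both directions. Finally, uniqueness concerns all boundary conditions, including those that encode nothing. We place valid computations exactly at a tangency of (1). Any violation, however small, moves the recursion past the tangency, and it then drifts to a single attracting state.

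**One theorem and three corollaries.** Section 2 has the formal statements.

- **(Theorem 2)** Halting gives exponential decay, and non-halting gives non-uniqueness.
- **(Corollary 3)** Uniqueness is undecidable, with or without external fields.
- **(Corollary 4)** The mixing depth has no computable bound.
- **(Corollary 5)** Non-uniqueness need not have a finite witness.

**Positioning.** For two spins, uniqueness reduces to a one-dimensional map (Georgii, 1988). In the antiferromagnetic case it marks the computational threshold of approximate inference (Weitz, 2006; Sinclair et al., 2014; Sly and Sun, 2014). With more spins, the extremal boundary conditions need not treat all children alike (Brightwell and Winkler, 2002), and the problem has been attacked one model at a time.

| Work | Models | Result |
|---|---|---|
| Jonasson (2002) | colorings | exact threshold |
| Galanis et al. (2018); Bencs et al. (2023) | antiferromagnetic Potts, three spins or large degree | exact threshold |
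| Tatikonda and Jordan (2002); Mooij and Kappen (2007) | general | sufficient conditions for uniqueness or convergence |
| Galanis et al. (2015) | general | analysis of semi-translation-invariant measures |
| **Theorem 2** | **general, positive** | **no algorithm** |

We know of no earlier undecidability result for this problem. Such results exist for quantum lattice models (Cubitt et al., 2015) and for stability of polynomial vector fields (Korda, 2026; Shevchenko et al., 2026). Those systems are not of the form (1).

Three ingredients have precedents. Dube (1993) encodes Post's problem in the intersection of two fractals. Blondel and Canterini (2003) use its infinite version to study thresholds of probabilistic automata. Bournez, Cohen and Wurm (2026) keep a simulation sound on a convex set with a coordinate that records violations, which is the role of the dead mass below.

## 2 Model, problem, and main results

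### 2.1 Spin systems and boundary influence

A *spin system* is a pair $(B,\pi)$ as above. Under a *Gibbs measure*, the conditional law of any finite set of vertices is proportional to the product of their activities and of the interactions on their incident edges.

Let $\Omega_0$ be the set of all distributions on spins, and let $\Omega_{n+1}=\Phi(\Omega_n^d)$. These compact sets decrease. After $n$ rounds of belief propagation on a $\Delta$-regular graph, every message lies in $\Omega_n$. By compactness, $\Omega=\bigcap_n\Omega_n$ satisfies $\Omega=\Phi(\Omega^d)$. It contains every set $P$ with $P\subseteq\Phi(P^d)$. Diameters are in total variation, and $\|\cdot\|$ is the $\ell_1$ norm.

**Lemma 1 (standard).** *The Gibbs measure is unique if and only if $\Omega$ is a single point.*

*Proof.* If $\Omega$ is a point, the law of a finite subtree given a distant boundary has a limit independent of that boundary. Conversely, each $p\in\Omega$ is the root of an infinite tree of distributions satisfying (1). Joining the trees of $p$ and $p'$ by an edge gives consistent finite-volume measures, hence a Gibbs measure. Its marginal at the first endpoint is proportional to $p\cdot Bp'$, which determines $p$ when $p'$ is fixed. ∎

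### 2.2 The dichotomy and its consequences

**Theorem 2.** *For every $\Delta\ge25$ there are an integer $q$ and an algorithm that maps a Turing machine $M$ to a rational spin system with $q$ spins, such that:*

1. *if $M$ halts on the empty input, then $\operatorname{diam}\Omega_n=O(2^{-n})$;*
2. *otherwise, $\operatorname{diam}\Omega_n\ge1/2$ for all $n$.*

**Corollary 3.** *For every $\Delta\ge25$, uniqueness is undecidable for a fixed number of spins. If the number of spins is part of the input, it is undecidable with $\pi\equiv1$.*

**Corollary 4.** *Among systems with $\operatorname{diam}\Omega_n=O(2^{-n})$, no computable function of the input size bounds the first $n$ with $\operatorname{diam}\Omega_n<1/2$.*

**Corollary 5.** *For every $\Delta\ge25$, some rational spin system has several Gibbs measures on the tree, although on every finite $\Delta$-regular graph belief propagation has one fixed point and no other periodic orbit.*

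## 3 Construction and proof of Theorem 2

There are three stages. A payload encodes the computation, labels tell each vertex which operation to apply, and a weak coupling penalizes failed tests. The propositions are proved in the appendices.

### Stage 1: the payload

Fix a universal machine. Take the textbook reduction to the modified Post correspondence problem (Hopcroft and Ullman, 1979), and omit the pairs that erase a halting configuration. This gives pairs of nonempty words $(w_k^+,w_k^-)$, $0\le k\le k_*$, with $k_*$ and the alphabet independent of $M$. The machine $M$ runs forever if and only if there are $k_1,k_2,\ldots\ge1$ with
$$w_0^+w_{k_1}^+w_{k_2}^+\cdots=w_0^-w_{k_1}^-w_{k_2}^-\cdots. \tag{2}$$

We use the following *rules*. Each has one output type and $d$ input types, and the dots stand for copies of $\mathsf Z$:
$$\begin{aligned}
\mathsf Q_k^\pm&\leftarrow(\mathsf P^\pm,\mathsf Z,\dots)\quad(k\ge0),&\qquad \mathsf P^\pm&\leftarrow(\mathsf Q_k^\pm,\mathsf Z,\dots)\quad(k\ge1),\\
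\mathsf S^\pm&\leftarrow(\mathsf Q_0^\pm,\mathsf Z,\dots),& \mathsf Z&\leftarrow(\mathsf S^+,\mathsf S^-,\mathsf Z,\dots).
\end{aligned}$$

Let $\alpha=1/(200d)$. For $\sigma,\sigma'\in\{-1,0,1\}^4$ put
$$K(\sigma,\sigma')=\prod_{j=1}^4(1+\alpha\sigma_j\sigma'_j),\qquad V(\sigma)=\sigma_1\sigma_2+\sigma_3\sigma_4.$$
Let $\mathcal R$ be the set of full-support product laws $g=g'\otimes g'\otimes g''\otimes g''$. The *payload* of $g$ is the pair $(u,v)$ of means of $g'$ and $g''$. The function $Kg$ depends only on the payload, and $\mathbb E_gV=u^2+v^2$.

Each rule $\rho$ will have a law $f_\rho\in\mathcal R$. A *derivation* is an infinite $d$-ary tree in which every vertex carries a rule $\rho$ and a law $g\in\mathcal R$, such that:

- the outputs of its children are the inputs of $\rho$;
- $g\propto f_\rho\prod_iKg_i$, where the $g_i$ are the laws of the children;
- its payload is $(0,0)$ if its output has type $\mathsf Z$.

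**Proposition 6.** *One can compute rational $f_\rho\in\mathcal R$ such that a derivation exists if and only if $M$ runs forever.*

### Stage 2: labels at a tangency

Form a multigraph on the types, with one arc from each input position of each rule to its output. Fix a finite cover with no undirected cycle of length at most four. Such a cover exists because free groups are residually finite. Its vertices are the *labels*.

From now on, rules are the lifted rules. A rule $\rho$ has an output label $a(\rho)$ and inputs $b_1(\rho),\dots,b_d(\rho)$, and it inherits $f_\rho$. Derivations lift and project, so Proposition 6 still holds. The girth condition gives the following property.

**(G)** The inputs of a rule are distinct, and rules with the same output have disjoint inputs. No two labels are inputs to each other. A label other than $a(\rho)$ is adjacent to at most one input of $\rho$. In particular, two rules share at most one input.

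There are three kinds of *core spins*:

- *live* spins $s=(\rho,k)$ for $k\in[d]$, with label $a(s)=a(\rho)$;
- *guards* $(\rho,j,X)$, where $j\in[d]$ and $X$ is a set of 11 labels that are not inputs of $\rho$;
- *inhibitors* $Y$, one for each set of labels that misses at least 12 inputs of every rule, including $Y=\emptyset$.

Guards and inhibitors are *dead*. Let $N$ be the number of core spins and $N_g$ the number of guards of one rule. For $x\in\mathbb R^N$, let $\operatorname{mass}(x)$ be the sum of its coordinates, and let the *dead mass* $z(x)$ be the sum of its dead coordinates.

Take a large rational $\Gamma$ and a small rational $\delta$. Put $\theta=(d-1)\delta^2$ and $\bar\ell=(d-1+\theta)/d$. Define $\nu$ and $\mu$ by
$$\frac{d\nu}{1+\nu\delta}=\frac{(d-1)(d-2)\delta}{(1+\delta)(1+(d-1)\delta)},\qquad\mu=\nu/\bar\ell. \tag{3}$$
Choose $\gamma$ so that
$$\varrho(t)=\gamma(\theta+t)(1+t)^{d-1}(1+\nu t)^{-d}$$
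satisfies $\varrho(\delta)=\delta$. These numbers are rational. As $\delta\to0$, both $\mu$ and $\nu$ are of exact order $\delta$, and $\gamma\to1$.

Each core spin has a function $\ell_s$ on labels and an activity:

| Spin $s$ | $\ell_s(b)$ | $\pi_\sigma(s)$ |
|---|---|---|
| $(\rho,k)$ | $1$ on inputs of $\rho$; $d$ on $b_k(\rho')$ for every other rule $\rho'$ with the same output; $0$ elsewhere | $f_\rho(\sigma)/d$ |
| $(\rho,j,X)$ | $\theta$ on $b_j(\rho)$; $1$ on the other inputs; $\delta+\Lambda\mathbf 1[b\in X]$ elsewhere | $\gamma f_\rho(\sigma)/(N_g\mu^d)$ |
| $Y$ | $\delta+\mathbf 1[b\in Y]$ | $\Gamma/\mu^d$ |

Choose $\Lambda$ so that $\ell_s(b)$ has average $\bar\ell$ over the guards of a rule, for every $b$. It has a positive limit as $\delta\to0$. Define the symmetric matrix
$$J(s,s')=\begin{cases}\delta+(1-\delta)\big(\ell_s(a(s'))+\ell_{s'}(a(s))\big)&s,s'\text{ live},\\ \mu\,\ell_s(a(s'))&s\text{ dead},\ s'\text{ live},\\ \mu&s,s'\text{ dead}.\end{cases}$$
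Its entries are $O(1)$ and at least a constant times $\delta^3$.

Let $A_\rho$ and $D_\rho$ be the uniform distributions on the live spins and on the guards of $\rho$. The average of $\ell_{(\rho,k)}$ over $k$ is the indicator of the in-neighbors of $a(\rho)$. Hence $JA_\rho$ depends only on $a(\rho)$. Also, $JD_\rho$ equals $\nu$ on live spins and $\mu$ on dead spins.

**Proposition 7 (exact tangency).** *For small $\delta$, one can compute rational vectors $\varphi\in\mathbb R^N$ and rational activities $\pi(\varphi,\sigma)>0$ with the following properties. The number of vectors depends only on $d$. Each is attached to a core spin $s$ and satisfies $\|\varphi-e_s\|\le\delta^7$. The activities attached to $s$ sum to $(1+o(1))\pi_\sigma(s)$. Finally, put*
$$T_\sigma(x_1,\dots,x_d)=\sum_\varphi\pi(\varphi,\sigma)\prod_i\langle\varphi,Jx_i\rangle\;\varphi.$$
*Whenever $a(\rho_i)=b_i(\rho)$ for all $i$,*
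$$T_\sigma\big((A_{\rho_i}+tD_{\rho_i})_{i\le d}\big)=f_\rho(\sigma)(1+\nu t)^d(A_\rho+tD_\rho)+O((t-\delta)^2). \tag{4}$$

### Stage 3: the test

For each label $b$ of type $\mathsf Z$, let $\chi_b(x)$ be the sum of the live coordinates with label $b$. With $j+1$ taken modulo $d$, let
$$\zeta_b(x)=\mu\sum_{(\rho,j):\,b_j(\rho)=b}\ \sum_X\big(x_{(\rho,j,X)}-x_{(\rho,j+1,X)}\big).$$
The functional $\zeta_b$ vanishes on every $A_\rho$ and $D_\rho$.

The final spins are the pairs $(\varphi,\sigma)$, with activities $\pi(\varphi,\sigma)$ and interaction
$$B=\langle\varphi,J\varphi'\rangle K(\sigma,\sigma')+\kappa\sum_b\big(\zeta_b(\varphi)\chi_b(\varphi')V(\sigma')+\zeta_b(\varphi')\chi_b(\varphi)V(\sigma)\big).$$
This matrix is symmetric. It is positive when $\delta$ and then $\kappa>0$ are small.

The *state* $(g,y)$ of a distribution $p$ is defined by $\sum_\varphi p(\varphi,\sigma)\varphi\propto g(\sigma)y(\sigma)$, where $g$ is a probability vector and each $y(\sigma)$ has mass one. Put
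$$m=Kg,\qquad x(\sigma)=\sum_{\sigma'}\frac{K(\sigma,\sigma')g(\sigma')}{m(\sigma)}\,y(\sigma'), \tag{5}$$
and let $W_b=\mathbb E_g[V\chi_b(y)]$ and $W'_b=\mathbb E_g[\zeta_b(y)]$. Then
$$(Bp)(\varphi,\sigma)\propto m(\sigma)\langle\varphi,Jx(\sigma)\rangle+\kappa\sum_b\big(W_b\zeta_b(\varphi)+W'_b\chi_b(\varphi)V(\sigma)\big). \tag{6}$$
So the state of $\Phi(p_1,\dots,p_d)$ satisfies
$$g(\sigma)y(\sigma)\propto\prod_im_i(\sigma)\cdot\Big(T_\sigma\big(x_1(\sigma),\dots,x_d(\sigma)\big)+E(\sigma)\Big), \tag{7}$$
where $E$ collects the terms containing $\kappa$. For fixed $\delta$, it is $O(\kappa)$ together with its derivatives in the children's states. It vanishes if all their $W_b$ and $W_b'$ do.

Write $z_*(p)=\min_\sigma z(y(\sigma))$. The next two propositions hold for a computable choice of $\Gamma,\delta,\kappa$.

**Proposition 8 (soundness).** *If some $p\in\Omega$ has $z_*(p)<3/4$, then a derivation exists.*

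**Proposition 9 (contraction).** *If $z_*\ge3/4$ on $\Omega$, then $\operatorname{diam}\Omega_n=O(2^{-n})$.*

**Proof of Theorem 2.** If $M$ halts, apply Propositions 6, 8 and 9.

Otherwise take a derivation. Give a vertex with rule $\rho$ and law $g$ the state with $y\equiv(A_\rho+\delta D_\rho)/(1+\delta)$. All $W'_b$ vanish. All $W_b$ vanish too, because vertices of type $\mathsf Z$ have payload zero. By (4), these states satisfy (7).

The children's states therefore define, through (6) and (1), a distribution at each vertex that has the prescribed state. These distributions satisfy (1), so they lie in $\Omega$. Each gives probability $1-o(1)$ to vectors attached to live spins of its own label. A vertex and its child have different labels, so $\operatorname{diam}\Omega\ge1/2$. ∎

## 4 Proofs of the corollaries

**Corollary 3.** The first claim follows from Lemma 1 and Theorem 2. For the second, scale the activities to integers and replace each spin by that many copies. The recursion commutes with merging copies, and its outputs are uniform on the copies of each spin. ∎

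**Corollary 4.** For given $n$, the statement $\operatorname{diam}\Omega_n<1/2$ is first-order over the reals, so it is decidable by Tarski's theorem. A computable bound would thus decide halting. ∎

**Corollary 5.** Call a finite set $P\subseteq\Phi(P^d)$ with $|P|\ge2$ a witness. A witness implies non-uniqueness. By Tarski's theorem, the systems that have one are recursively enumerable. Non-halting is not, so some system in case 2 of Theorem 2 has no witness.

By Brouwer's theorem there is $p^*=\Phi(p^*,\dots,p^*)$. The messages of a periodic orbit, together with $p^*$, form a finite set $P\subseteq\Phi(P^d)$. Hence they all equal $p^*$. ∎

## 5 Discussion and open problems

**What is settled.** The uniqueness region of general spin systems has no decidable description. This remains true under the promise that boundary influence either decays exponentially or does not decay at all.

**Meaning for inference.** No terminating test for correlation decay can be exact, and searching for fixed points or cycles of belief propagation cannot detect every phase transition. These are worst-case statements. Our models are finely tuned, and we have not estimated the very large number $q$.

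**Open problems.** (i) The degrees $3\le\Delta\le24$ are not covered. We use the large degree to make the errors in Appendix B small. (ii) We do not know whether uniqueness is decidable for three spins. (iii) Our argument does not address reconstruction, where the boundary is random rather than worst-case.

## References

- F. Bencs, D. de Boer, P. Buys, G. Regts. Uniqueness of the Gibbs measure for the anti-ferromagnetic Potts model on the infinite Δ-regular tree for large Δ. *J. Stat. Phys.*, 2023.
- G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. AMS*, 1957.
- V. Blondel, V. Canterini. Undecidable problems for probabilistic automata of fixed dimension. *Theory Comput. Syst.*, 2003.
- O. Bournez, J. Cohen, A. Wurm. Iterated narrow networks. arXiv:2611.02840, 2026.
- G. Brightwell, P. Winkler. Random colorings of a Cayley tree. *Contemporary Combinatorics*, 2002.
- T. Cubitt, D. Pérez-García, M. Wolf. Undecidability of the spectral gap. *Nature*, 2015.
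- S. Dube. Undecidable problems in fractal geometry. *Complex Systems*, 1993.
- A. Galanis, L. A. Goldberg, K. Yang. Uniqueness for the 3-state antiferromagnetic Potts model on the tree. *Electron. J. Probab.*, 2018.
- A. Galanis, D. Štefankovič, E. Vigoda. Inapproximability for antiferromagnetic spin systems in the tree nonuniqueness region. *J. ACM*, 2015.
- H.-O. Georgii. *Gibbs Measures and Phase Transitions*. De Gruyter, 1988.
- J. Hopcroft, J. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.
- J. Jonasson. Uniqueness of uniform random colorings of regular trees. *Statist. Probab. Lett.*, 2002.
- M. Korda. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058, 2026.
- J. Mooij, H. Kappen. Sufficient conditions for convergence of the sum-product algorithm. *IEEE Trans. Inf. Theory*, 2007.
- I. Shevchenko, J. Liu, X. Liu. Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434, 2026.
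- A. Sinclair, P. Srivastava, M. Thurley. Approximation algorithms for two-state anti-ferromagnetic spin systems on bounded degree graphs. *J. Stat. Phys.*, 2014.
- A. Sly, N. Sun. Counting in two-spin models on d-regular graphs. *Ann. Probab.*, 2014.
- S. Tatikonda, M. Jordan. Loopy belief propagation and Gibbs measures. *UAI*, 2002.
- D. Weitz. Counting independent sets up to the tree threshold. *STOC*, 2006.

## Appendix A. The payload: proof of Proposition 6

Add the indices $0,\dots,k_*$ to the alphabet. Assign to the letters homotheties with distinct rational centers in $[-1/4,1/4]$ and a common rational ratio in $(0,\alpha^2/4]$. Take the ratio so small that the images of $[-1,1]$ are disjoint. Composing these maps gives an injective real code for infinite words. A nonempty finite word gives a homothety with center $c\in[-1/4,1/4]$ and ratio $\lambda\le\alpha^2/4$.

A full-support law on $\{-1,0,1\}$ can have any first two moments with $|m_1|<m_2<1$. Suppose a factor of $f_\rho$ has these moments, one child has mean $u$, and the others have mean zero. Then the parent has mean
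$$\frac{m_1+\alpha m_2u}{1+\alpha m_1u}.$$
Put $s=\lambda/\big(\alpha^2(\tfrac12-c^2+\lambda c^2)\big)\in(0,1)$. Apply the formula first with moments $(-\alpha cs,s)$ and then with $(c,\tfrac12)$. The composite is
$$u\mapsto\frac{c(1-\alpha^2s/2)+\alpha^2s(\frac12-c^2)u}{1-\alpha^2sc^2}=c+\lambda(u-c).$$

Use the first law in the rule with output $\mathsf Q_k^\pm$ and the second in the rule with input $\mathsf Q_k^\pm$. On the coordinate $u$, implement the word $w_k^\pm$. On $v$, implement the letter $k$. Negate all centers for the sign $-$. The rule with output $\mathsf Z$ gets the uniform law. When its $\mathsf Z$-children have payload zero, its payload vanishes exactly when those of $\mathsf S^+$ and $\mathsf S^-$ are opposite.

In a derivation, the chain below a vertex $\mathsf S^\pm$ selects an index sequence starting with $0$. By contraction, its payload is $\pm$ the pair formed by the code of the corresponding word and the code of that sequence. At a vertex $\mathsf Z$, injectivity of the code gives (2). Conversely, a solution of (2), used below every vertex $\mathsf Z$, defines consistent payloads and hence a derivation. ∎

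## Appendix B. Exact tangency: proof of Proposition 7

Fix $\sigma$. For a rule $\rho$, let $P_\rho(\varphi,t)=\prod_i\langle\varphi,J(A_{\rho_i}+tD_{\rho_i})\rangle$. This does not depend on which rules $\rho_i$ with outputs $b_i(\rho)$ are used. We must match the value and the derivative in (4) at $t=\delta$. Begin with the vectors $e_s$ and activities $\pi_\sigma(s)$.

**The spins of $\rho$.** For its live spins, $P_\rho=(1+\nu t)^d$. For its guards, $P_\rho=\mu^d(\theta+t)(1+t)^{d-1}$. Together they contribute
$$f_\rho(\sigma)(1+\nu t)^d\big(A_\rho+\varrho(t)D_\rho\big).$$
Equation (3) says that $(\log\varrho)'(\delta)=1/\delta$. Thus $\varrho(t)=t+O((t-\delta)^2)$, as required.

**The other spins.** For a dead spin, divide each factor of $P_\rho$ by $\mu$, which absorbs the $\mu^{-d}$ in its activity. All factors and their $t$-derivatives are then $O(1)$. At $t=\delta$, at least 12 factors are $O(\delta)$:

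- a live spin of another rule has at least $d-1$ such factors, by (G);
- a guard of another rule has at least $d-1-11\ge12$;
- an inhibitor has at least 12 by definition.

These spins contribute $O(\delta^{11})$ to the value and to the derivative. The bound persists if vectors move by $\eta=\delta^7$ and activities change by bounded factors.

**Cancelling the error.** For each rule $\rho$, select one of its live spins and one of its guards, with basis vectors $e_1$ and $e_2$. Replace each selected spin $s$ by the $2N$ vectors $\varphi=e_s\pm\eta e_k$, where $k$ ranges over core spins. Give them activities
$$\pi_\sigma(s)\,\frac{1\pm\xi_{s,k}}{2N}\,\frac{P_\rho(e_s,\delta)}{P_\rho(\varphi,\delta)},$$
with unknowns $\xi_{s,k}$. The last ratio is $1+o(1)$.

For $i=1,2$, put $\omega_i=\pi_\sigma(s_i)P_\rho(e_i,\delta)$ and $v_i=\omega_i\eta\,\xi_{s_i}/N\in\mathbb R^N$. The numbers $\omega_1$ and $\omega_2$ have exact orders $1$ and $\delta$. Let
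$$L(\varphi)=\partial_t\log P_\rho(\varphi,\delta)=\sum_i\frac{\langle\varphi,JD_{\rho_i}\rangle}{\langle\varphi,J(A_{\rho_i}+\delta D_{\rho_i})\rangle},\qquad\Psi(\varphi)=L(\varphi)\varphi.$$
Within distance $\eta$ of $e_2$, the numerators and their gradients are $O(\delta)$, and the denominators are at least of order $\delta^2$. Hence $\nabla L=O(\delta^{-3})$ and $\nabla^2L=O(\delta^{-5})$ there. Near $e_1$, both are $O(\delta)$.

The replacement changes the value by exactly $v_1+v_2$. By Taylor's formula, it changes the derivative by $\Psi'(e_1)v_1+\Psi'(e_2)v_2$, up to a remainder $O(\delta\cdot\eta^2\delta^{-5})=O(\delta^{10})$. The conditions for $\rho$ are therefore
$$v_1+v_2=R,\qquad\Psi'(e_1)v_1+\Psi'(e_2)v_2=R', \tag{8}$$
where $R,R'$ are affine in the unknowns of all rules, with rational coefficients $O(\delta^{10})$.

Write $c_i=\nabla L(e_i)$ and $l=L(e_2)-L(e_1)\sim1/\delta$. Then
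$$\Psi'(e_2)-\Psi'(e_1)=lI+e_2c_2^\top-e_1c_1^\top.$$
Since $L$ is homogeneous of degree zero, $c_i\cdot e_i=0$. Direct differentiation gives $c_1\cdot e_2\sim d\mu$ and $c_2\cdot e_1\sim-1/(\mu\delta^2)$.

To solve $(\Psi'(e_2)-\Psi'(e_1))v=w$, pair the equation with $c_1$ and $c_2$. This gives a $2\times2$ system for $c_1\cdot v$ and $c_2\cdot v$, with determinant
$$l^2+(c_1\cdot e_2)(c_2\cdot e_1)\sim(1-d)/\delta^2.$$
Cramer's rule gives $c_1\cdot v=O(\|w\|)$ and $c_2\cdot v=O(\delta^{-2}\|w\|)$. Hence $\|v\|=O(\delta^{-1}\|w\|)$.

Solving (8) for the $v_i$ thus costs a factor $\delta^{-1}$, and passing to $\xi$ costs at most $\delta^{-8}$. The whole system becomes $\xi=\xi^0+\mathcal E\xi$, with $\xi^0$ and $\mathcal E$ rational and $O(\delta)$. Its solution is rational and $O(\delta)$, so the activities are positive. ∎

## Appendix C. The limit $\delta\to0$

By Proposition 7, the coefficients of $T_\sigma$ converge to those of
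$$T^0_\sigma(x_1,\dots,x_d)=\sum_s\pi^0_\sigma(s)\prod_i\lambda_s(x_i)\,e_s.$$
The activities $\pi_\sigma^0$ are $f_\rho(\sigma)/d$, $f_\rho(\sigma)/N_g$ and $\Gamma$ for the three kinds of spins. With $\ell$ evaluated at $\delta=0$ and sums over live $s'$,
$$\lambda_s(x)=\begin{cases}\sum_{s'}\big(\ell_s(a(s'))+\ell_{s'}(a(s))\big)x_{s'}&s\text{ live},\\ z(x)+\sum_{s'}\ell_s(a(s'))x_{s'}&s\text{ dead}.\end{cases}$$
Let $F_\sigma$ and $F_\sigma^0$ be $T_\sigma$ and $T_\sigma^0$ normalized to mass one.

**Lemma 10.** *Let $\Gamma$ be large, let the $x_i$ be probability vectors, and put $z_{\min}=\min_iz(x_i)$ and $z'=z(F^0_\sigma(x_1,\dots,x_d))$.*

*(a) The mass of $T_\sigma^0$ is bounded below by a positive constant.*

*(b) If $0<z_{\min}<1$, then $z'>z_{\min}$. If some $z(x_i)=1$, then $z'=1$.*

*(c) For some rule $\rho$, after reordering, each $x_i$ has mass $1-O(z')$ on live spins with label $b_i(\rho)$.*

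*(d) On $z_{\min}\ge1/2$, the live part of $F_\sigma^0$ and its derivative are $O(1/\Gamma)$. The derivatives of $F^0_\sigma$ and of $\log\operatorname{mass}T^0_\sigma$ are $O(1)$. The constants in (d) do not depend on $\Gamma$.*

*Proof.* Call a tuple of core spins *valid* if they are live and their labels are the inputs of a rule $\rho$. By (G), $T^0_\sigma=f_\rho(\sigma)A_\rho$ on such a tuple.

Every other tuple produces dead mass at least some $c>0$, independent of $\Gamma\ge1$. Indeed, let $Y$ be its set of live labels. If $Y$ is an inhibitor, that inhibitor gets weight $\Gamma$. Otherwise $Y$ misses between 1 and 11 inputs of some rule $\rho$, say including $b_j(\rho)$, and contains at most 11 other labels. A guard $(\rho,j,X)$ with $X$ containing those labels gets positive weight. Multilinearity now gives (a).

For (b), if some $z(x_i)=1$, the live output is zero. Otherwise, sample a live spin from each $x_i$, conditioned on being live. Let $\beta$ be the probability of an invalid tuple. Let $\bar f$ be the expectation of $f_\rho(\sigma)$ on valid tuples, counting invalid ones as zero. Put $t=z_{\min}/(1-z_{\min})$.

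After division by $\prod_i(1-z(x_i))$, the live output is at most $\bar f+C\beta$, with $C$ independent of $\Gamma$. The dead output is at least
$$t\bar f+c\beta+\Gamma t^d.$$
The first term comes from replacing one entry of a valid tuple by a dead spin, which gives its guards weight $f_\rho(\sigma)/d$ for each of the $d$ positions. The last comes from all-dead tuples. It remains to see that $c\beta+\Gamma t^d>C\beta t$. This is clear if $t\le c/C$, and otherwise it holds once $\Gamma>C(C/c)^{d-1}$.

For (c), sample from the $x_i$ without conditioning. An invalid tuple has probability $O(z')$. In each position take the most likely outcome, either a label or "dead". Each of these has probability bounded below, so for small $z'$ they form a valid tuple. By (G), changing any one outcome makes the tuple invalid. This proves (c) for small $z'$, and the claim is trivial otherwise.

For (d), the inhibitor $\emptyset$ gives mass at least $\Gamma2^{-d}$. The live coefficients of $T^0_\sigma$ are $O(1)$ and the others are $O(\Gamma)$. ∎

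By (a), $F_\sigma\to F_\sigma^0$ with all derivatives on a neighborhood of the product of simplices. All vectors $y(\sigma)$ and $x(\sigma)$ lie within $O(\delta^7)$ of the simplex. For small $\delta$ and $\kappa$, equation (7) shows that $g$ is bounded below on $\Omega_1$. Hence **all weights in the average (5) are bounded below** there, uniformly in $\delta$ and $\kappa$.

## Appendix D. A maximum principle: proof of Proposition 8

Parameters are chosen in the order
$$\Gamma,\quad C_*,\quad\varepsilon,\quad\beta,\quad\delta,\quad\varepsilon',\quad\kappa.$$
The first two are large and the rest small. We write $\vartheta$ for any quantity that can be made arbitrarily small by the choice of $\beta$ and then $\delta$.

**Step 1: localization.** By Lemma 10(b) and compactness, $z'-\min\{z_{\min},3/4\}$ has a positive lower bound on $z_{\min}\ge\beta/10$. Apply this to a minimizer of $z_*$ on $\Omega$. Since $\min_\Omega z_*<3/4$, it follows that $\min_\Omega z_*\le\beta/8$.

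Let $p=\Phi(p_1,\dots,p_d)$ with all $p_i\in\Omega$, and suppose $z_*(p)\le\beta'$ for a fixed $\beta'>0$. Apply Lemma 10(c) at the minimizing $\sigma$, and use the lower bound on the weights in (5). For small $\delta,\kappa$, we obtain a rule $\rho$ and an ordering of the children such that, for every $\sigma$:

- $y_i(\sigma)$ has norm at most $C_1\beta'$ outside the live spins with label $b_i(\rho)$;
- consequently, $\|y(\sigma)-A_\rho\|\le C_1\beta'$.

Here $C_1\ge1$ does not depend on $\beta'$. We use this with $\beta'=\beta$ and $\beta'=C_1\beta$. On the compact set $\Omega^*=\{p\in\Omega:z_*(p)\le C_1\beta\}$, each element thus has a well-defined rule, which is locally constant.

**Step 2: the potential.** For a mass-one vector $y$ near $A_\rho$, put
$$h(y)=\frac{\delta}{1+\delta}-z(y),\qquad r(y)=y-(1-z(y))A_\rho-z(y)D_\rho.$$
Let $\iota(y)\le\|r(y)\|$ be the norm of its live coordinates with label other than $a(\rho)$. The function
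$$\psi=h+C_*\iota+\varepsilon\|r\|$$
is convex. Let $\operatorname{err}(g)$ be the distance from $g$ to $\mathcal R$ in Hilbert's metric $\operatorname{osc}\log(g/\tilde g)$. It is continuous and bounded on $\Omega$. On $\Omega^*$ define
$$U(p)=\max_\sigma\psi(y(\sigma))+\varepsilon'\operatorname{err}(g).$$

Let $p$ maximize $U$, with value $H\ge-\beta/8$. On $\Omega^*$ we have $\|r\|=O(\beta)$. We also have $\iota=O(\beta^2)+o(1)$, since a live spin with a wrong label has at least $d-1$ small factors. For suitable parameters, therefore, $U\le-z_*+3\beta/4$.

It follows that $z_*(p)\le\beta$ and $|H|\le\beta$. By Step 1, the children $p_i$ lie in $\Omega^*$, and their rules satisfy $a(\rho_i)=b_i(\rho)$. Maximality gives
$$C_*\iota(x)+\varepsilon\|r(x)\|+\varepsilon'\operatorname{err}(g_i)\le H-h(x) \tag{9}$$
for $x=y_i(\sigma)$, and by convexity also for $x=x_i(\sigma)$. Define the slack
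$$\Theta=H^2+\sum_i\max_\sigma\big(H-h(y_i(\sigma))\big).$$
In Steps 3 and 4 we omit the term $E$ from (7). Step 5 restores it.

**Step 3: the labels.** Fix $\sigma$, and write $x_i=x_i(\sigma)$ and $h_i=h(x_i)\le H$. We claim that
$$\psi(F_\sigma(x_1,\dots,x_d))\le H-H^2-\frac1{8d}\sum_i(H-h_i). \tag{10}$$

First replace each $x_i$ by $x_i-r(x_i)$. Consider the derivative of $T^0_\sigma$ in slot $i$ at $(A_{\rho_1},\dots,A_{\rho_d})$. Spins outside $\rho$ contribute nothing, because they have at least two zero factors. The spins of $\rho$ contribute nothing in a direction with zero mass, zero dead mass and no live component outside label $b_i(\rho)$.

Hence the replacement changes $F_\sigma$ by at most $C_0\sum_i\iota(x_i)+\vartheta\sum_i\|r(x_i)\|$. It changes the live coordinates with wrong labels by at most $\vartheta\sum_i\|r(x_i)\|$. The function $h+\varepsilon\|r\|$ is 4-Lipschitz. With $C_*\ge32dC_0$, inequality (9) shows that $\psi$ changes by at most $\frac1{8d}\sum_i(H-h_i)$.

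After the replacement, the output is a function $G(h_1,\dots,h_d)$. In the limit $\delta\to0$, its live coordinates with wrong labels vanish identically, and its dead mass is
$$\frac{\bar z}{\bar z+\prod_i(1-z_i)}+O(\max_i|z_i|^{12}),\qquad z_i=-h_i,\quad\bar z=\frac1d\sum_iz_i.$$
On the diagonal this equals $z+(d-1)z^2+O(z^3)$. So for small $\beta$ and $\delta$, we have $\partial_ih(G)\ge1/(2d)$, and the second derivative of $h(G)$ along the diagonal is at most $-4$.

By (4), $h(G(H,\dots,H))-H$ and $r(G(H,\dots,H))$ vanish to second order at $H=0$. Expand along the diagonal from $0$ to $H$, and then lower each argument from $H$ to $h_i$. With $S=\sum_i(H-h_i)$, this gives
$$h(G)\le H-2H^2-\frac S{2d},\qquad\|r(G)\|=O(H^2+S),\qquad\iota(G)\le\vartheta(H^2+S).$$
For small $\varepsilon$ and $\vartheta$, the last two quantities add at most $(H^2+S)/(4d)$ to $\psi$. This proves (10).

**Step 4: the payload.** The same expansions, with (4) and (9), give
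$$\log\operatorname{mass}T_\sigma(x_1(\sigma),\dots,x_d(\sigma))=\log f_\rho(\sigma)+C_H+O(\Theta),$$
where $C_H$ does not depend on $\sigma$.

Birkhoff's theorem (1957) states that a positive matrix contracts Hilbert's metric by the factor $\tanh(D/4)$, where $D$ is the largest logarithm of a cross-ratio of its entries. For $K$, this factor is at most $5\alpha=1/(40d)$. The normalized map $(g_i)\mapsto f_\rho\prod_iKg_i$ preserves $\mathcal R$. Hence
$$\operatorname{err}(g)\le\frac1{40d}\sum_i\operatorname{err}(g_i)+O(\Theta). \tag{11}$$

For every $\sigma$, the sum in (10) is at least $\varepsilon'\sum_i\operatorname{err}(g_i)$ by (9). It is also at least a constant times $\Theta-H^2$, because the weights in (5) are bounded below. Use each lower bound on half of that sum. The constant in (11) does not depend on $\varepsilon'$. So for small $\varepsilon'$, the potential of the parent is at most $H-c\Theta$, with $c>0$.

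**Step 5: the test.** For a child of type $\mathsf Z$, put $V_i=\max\{\mathbb E_{g_i}V,0\}$. Put $V_i=0$ for the other children. In this step, constants in front of $\Theta$ may depend on every parameter except $\kappa$.

By (9), each $W'_b$ of child $i$ is $O(\Theta)$, since $\zeta_b(y)=\zeta_b(r(y))$. So is each $W_b$ with $b\ne b_i(\rho)$. Moreover, $\mathbb E_{g_i}V\ge-O(\operatorname{err}(g_i))$, because $\mathbb E_gV\ge0$ on $\mathcal R$. For a child of type $\mathsf Z$, it follows that
$$W_{b_i(\rho)}=\Big(\frac1{1+\delta}+H\Big)V_i+O(\Theta).$$
Expanding the product of the messages (6) now gives
$$E(\sigma)=\kappa\sum_{i\text{ of type }\mathsf Z}\Big(\frac1{1+\delta}+H\Big)\frac{V_i}{m_i(\sigma)}\,\Xi_i+O\Big(\kappa\Theta+\kappa^2\sum_iV_i\Big),$$
where
$$\Xi_i=\sum_\varphi\pi(\varphi,\sigma)\,\zeta_{b_i(\rho)}(\varphi)\prod_{k\ne i}\langle\varphi,Jx_k(\sigma)\rangle\,\varphi.$$

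As $\beta,\delta\to0$, only the guards $(\rho,i,X)$ survive in $\Xi_i$. The guards $(\rho,i+1,X)$ have a vanishing factor at position $i+1$, and guards of other rules have several. Thus $\Xi_i$ is within $\vartheta$ of $f_\rho(\sigma)D_{\rho,i}/d$, where $D_{\rho,i}$ is uniform on the guards $(\rho,i,X)$.

Adding $t\,\Xi_i$ to $T_\sigma$, for small $t\ge0$, therefore moves the normalized output by $(t/d)(D_{\rho,i}-A_\rho+O(\vartheta))$. This lowers $h$ by $(1+O(\vartheta))t/d$. It raises the rest of $\psi$ by at most $(2\varepsilon+O(\vartheta))t/d$. It raises $\varepsilon'\operatorname{err}(g)$ by $O(\varepsilon't)$, with a constant independent of $\varepsilon'$. Since all $m_i(\sigma)$ lie in $[1/2,2]$, taking $\varepsilon'$ and then $\kappa$ small gives
$$H=U(p)\le H-c'\Big(\Theta+\kappa\sum_iV_i\Big),\qquad c'>0.$$

**Conclusion.** We get $\Theta=0$ and $V_i=0$ for all $i$. So $H=0$, and by (9) each child has $h\equiv0$, $r\equiv0$ and $\operatorname{err}(g_i)=0$. As $g_i$ has full support, it lies in $\mathcal R$. Children of type $\mathsf Z$ have payload zero. Then $E=0$, and (4) and (7) give $g\propto f_\rho\prod_iKg_i$.

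Every child has $U=0=H$ and is again a maximizer. Repeating the argument below any child produces a derivation. ∎

## Appendix E. Contraction: proof of Proposition 9

By compactness, $z_*\ge2/3$ on $\Omega_n$ for all large $n$. By Lemma 10(d), the live parts of all $y(\sigma)$ are $O(1/\Gamma)$ one step later.

Over pairs of elements of $\Omega_n$ and over $\sigma$, let $a_n$ be the largest distance between the live parts of $y(\sigma)$. Let $b_n$ be the largest distance between the whole vectors $y(\sigma)$, and $c_n$ the largest Hilbert distance between the laws $g$. By (5), the corresponding vectors $x(\sigma)$ differ by at most $b_n+O(c_n)$. Their live parts differ by at most $a_n+O(c_n/\Gamma)$.

On mass-one inputs, $T^0_\sigma$ depends only on the live coordinates. Lemma 10(d), equation (7) and Birkhoff's bound therefore give
$$\begin{aligned}
a_{n+1}&\le(C/\Gamma)(a_n+c_n)+\vartheta(b_n+c_n),\\
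b_{n+1}&\le C(a_n+c_n)+\vartheta(b_n+c_n),\\
c_{n+1}&\le(1/40+C/\Gamma)c_n+Ca_n+\vartheta(b_n+c_n).
\end{aligned}$$
Here $C\ge1$ is independent of $\Gamma$, and $\vartheta$ is arbitrarily small when $\delta$ and then $\kappa$ are small.

For large $\Gamma$ and small $\vartheta$, the quantity $4Ca_n+c_n+b_n/(8C)$ is at least halved at each step. By (6), a parent's distribution is a Lipschitz function of its children's states. Hence $\operatorname{diam}\Omega_n=O(2^{-n})$. ∎

## Appendix F. Effectiveness

The label graph and the number of spins depend only on $d$. The laws $f_\rho$ are explicit, and the activities come from rational linear systems.

Every constant above is obtained from bounds on finitely many explicit rational functions, their logarithms and their derivatives, on explicit compact polytopes. Such bounds are computable, for example by Tarski's theorem. Every error that tends to zero with $\delta$ is bounded by such a constant times $\delta$, or times the distance of the coefficients of $T_\sigma$ or $\Xi_i$ from their limits. These distances can be evaluated for each rational $\delta$.

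The parameters can thus be found in the order given in Appendix D, by doubling or halving each until its finitely many inequalities hold. None of these inequalities depends on whether $M$ halts.
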